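# Oracle-Efficient Spatial Correlation Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a confidence interval for a mean or a regression coefficient can be robust to unknown spatial correlation and still be as short as the GLS interval that knows the covariance matrix. The errors are Gaussian and the locations are arbitrary distinct points. The covariance function is an unknown mixture of white noise and Matérn functions with bounded range, smoothness and anisotropy. The answer depends on *spatial leverage*, the largest share of Fisher information that one correlation neighborhood can hold. We construct an interval with finite-sample coverage over the whole class. At every covariance in the class, its relative excess length over the oracle is at most spatial leverage times logarithmic factors, provided this product is small. For the mean, no translation equivariant method can match the oracle unless spatial leverage vanishes, and a vanishing average pairwise correlation is not enough. Intervals centered at the sample mean can be longer than ours by an arbitrarily large factor. The results rest on a theorem for general convex covariance classes, which shows that restricted maximum likelihood has minimax regret up to a power of the complexity of the class.

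Key Words: Adaptive inference, Confidence interval, GLS, Random field, REML

JEL: C12, C14, C21

## 1 Introduction

Inference with spatial data must allow for correlation of unknown form between nearby observations. The usual response is to keep the sample mean or the OLS estimator and to repair its standard error and critical value. A researcher who knew the covariance matrix would use generalized least squares (GLS) instead. This paper asks how much precision is lost by not knowing it.

For the mean of a regularly spaced, weakly dependent time series the question hardly arises, because the sample mean is asymptotically efficient (Grenander (1954)). Spatial designs are different. Suppose half of the observations fall on one percent of the area. Equal weights are optimal if the observations are independent. If they are correlated, the dense area contains much redundant information, and the standard deviation of the sample mean can be five times that of GLS.

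Most work on robust inference takes the estimator as given. This includes the kernel method of Conley (1999), the cluster method of Ibragimov and Müller (2010), and the spatial correlation principal components (SCPC) method of Müller and Watson (2022). The last paper is our starting point. It bounds persistence by a benchmark model, calibrated through the average pairwise correlation, and compares SCPC with numerical lower bounds on expected length *in the i.i.d. model*. Lazarus, Lewis and Stock (2021) and Dou (2024) study efficiency in time series. Müller and Watson (2024) and Conley, Kelly and Kozbur (2026) filter spatial data to reduce their correlation.

There is also a large literature on feasible GLS. Hannan (1963) obtains adaptive regression estimators for regularly spaced time series. Mardia and Marshall (1984) and Cressie and Lahiri (1993) treat parametric covariance models whose parameters can be estimated consistently. In dense designs they often cannot (Zhang (2004); see arXiv:2612.19977 for a recent efficiency theory for covariance parameters). Closest in spirit are Stein (1988) and Putter and Young (2001), who show that kriging with a wrong covariance can be efficient when the data cannot distinguish it from the truth. We know of no earlier result that gives uniform coverage and oracle length over a nonparametric class at arbitrary locations.

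This paper obtains three sets of results for Gaussian errors.

(i) For a convex class of covariance matrices, one number $h$ measures the damage from confusing two members that the residuals cannot tell apart. Every equivariant confidence set has regret at least of order $h$. The restricted maximum likelihood (REML) interval has regret at most of order $hH^4$ when this is small, where $H$ measures the complexity of the class.

(ii) For Matérn mixtures with bounded range, smoothness and anisotropy, $h$ is controlled by spatial leverage $\eta$. When $\eta$ times a logarithmic factor is small, a corrected REML interval has finite-sample coverage and excess length of at most that order, at all covariances simultaneously. For the mean, $\eta\to0$ is also necessary for matching the oracle.

(iii) Suppose the locations are i.i.d. from a bounded density on a bounded region, and the range bound shrinks at a suitable rate. Then the smallest achievable excess length for the mean is the benchmark's average pairwise correlation, up to logarithms. With a regressor drawn from the benchmark field, the REML interval can shrink at a faster rate than any interval centered at OLS.

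The intuition is as follows. The likelihood need not recover the covariance function, but it does select one that is hard to distinguish from the truth. Under a bound on the range, a long plane wave looks locally like a constant. If information is spread over many neighborhoods, there are many nearly orthogonal such waves. A covariance error that matters for the mean then matters for all of them, and so it shows up in the residuals.

Section 2 describes the method. Section 3 gives the general theory, and Section 4 applies it to spatial correlation. Section 5 makes the comparison with intervals centered at the sample mean. Section 6 discusses random regressors and limitations. All proofs are in the appendix.

## 2 The Corrected REML Interval

### 2.1 Model and oracle

Let
$$y=X\beta+u,\qquad u\sim\mathcal N(0,\Sigma),$$
where $X$ is a nonrandom $n\times p$ matrix of rank $p<n$. The parameter of interest is $\theta=e'\beta$ with $e\ne0$. The *mean problem* is the case $X=\mathbf 1$, $e=1$. For positive definite $\Sigma$, define
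$$w_\Sigma=\Sigma^{-1}X(X'\Sigma^{-1}X)^{-1}e,\qquad v_\Sigma=w_\Sigma'\Sigma w_\Sigma,\qquad x_\Sigma=\Sigma w_\Sigma .$$
Fix $\alpha\in(0,1)$. Let $z$ be the $1-\alpha/2$ standard normal quantile and $\phi$ the standard normal density. The oracle interval is $w_\Sigma'y\pm z\sqrt{v_\Sigma}$.

A confidence set is *equivariant* if $\mathrm{CS}(y+Xb)=\mathrm{CS}(y)+e'b$ for all $b$. It is *robust* for a class $\mathcal V$ if its coverage is at least $1-\alpha$ under every $\Sigma\in\mathcal V$. With $|\cdot|$ denoting Lebesgue measure, its excess length is
$$\mathcal E(\mathrm{CS},\Sigma)=\frac{\mathbb E_\Sigma|\mathrm{CS}|}{2z\sqrt{v_\Sigma}}-1 .$$
The price of not knowing $\Sigma$ is
$$\mathcal P=\inf_{\mathrm{CS}}\ \sup_{\Sigma\in\mathcal V}\ \mathcal E(\mathrm{CS},\Sigma),$$
where the infimum is over robust equivariant sets.

### 2.2 The class of spatial covariances

Observation $l$ has location $s_l\in\mathbb R^d$, and the locations are distinct. Fix $\nu>0$, $\Lambda\ge1$ and $c_0>0$, and let $\tau=\nu+d/2$. Let $k_\nu$ be the Matérn correlation function, scaled so that $k_\nu(c\|s\|)$ has spectral density
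$$f_c(\omega)=\text{const}\cdot c^{2\nu}(c^2+\|\omega\|^2)^{-\tau}.$$
For a $d\times d$ matrix $A$ with singular values in $[1,\Lambda]$, let $\Sigma(c,A)$ have elements $k_\nu(c\|A(s_l-s_k)\|)$, and set $\Sigma(\infty,A)=I$. Our class is
$$\mathcal M=\Big\{\int\Sigma(c,A)\,dF(c,A):\ F\text{ a finite nonzero measure with }c\in[c_0,\infty]\Big\}.$$
Write $\Sigma(c)=\Sigma(c,I)$, and call $\Sigma_0=\Sigma(c_0)$ the benchmark.

**Remark 2.1.** For $\nu=1/2$, $\Sigma_0$ is the exponential benchmark of SCPC. The class allows any number of components, operating at different scales and in different directions. It also contains the Matérn models of smoothness $\nu'<\nu$ and $c\ge c_0$, because
$$(c^2+\|\omega\|^2)^{-\nu'-d/2}\propto\int_0^\infty(c^2+t+\|\omega\|^2)^{-\tau}t^{\nu-\nu'-1}dt .$$

### 2.3 Construction

Let the columns of $N$ be a basis for the orthogonal complement of the columns of $X$. Define the residual contrasts $r=N'y$ and the matrix $P_\Sigma=N(N'\Sigma N)^{-1}N'$. Let $\mathcal L(\Sigma)$ be the $\mathcal N(0,N'\Sigma N)$ density at $r$. The REML estimator $\hat\Sigma$ (Patterson and Thompson (1971)) is any maximizer of $\mathcal L$ over the class, chosen as a measurable function of $r$. Set
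$$\hat\theta=w_{\hat\Sigma}'y,\qquad \hat v=v_{\hat\Sigma}.$$

We correct the bias of $\hat v$ with a kernel that is very flat at the origin, in the spirit of Politis and Romano (1995). Let $J$ be the smallest positive integer with $(J+1)^{2d}2^{-J}\le1/n$, and let $\omega_0=c_0/(16\sqrt d(\tau+1))$. With $L_j$ the Legendre polynomials, let $\pi$ be the signed measure whose density relative to the uniform distribution on $[-\omega_0,\omega_0]^d$ is
$$\psi(\xi)=\prod_{i=1}^d\sum_{j=0}^J(2j+1)L_j(0)L_j(\xi_i/\omega_0).$$
Define $K_{lk}=\int\cos(\xi'(s_l-s_k))\,d\pi(\xi)$. With $\circ$ the elementwise product, let
$$G_\Sigma=K\circ x_\Sigma x_\Sigma',\qquad T(\Sigma)=v_\Sigma+y'P_\Sigma G_\Sigma P_\Sigma y-\operatorname{tr}(P_\Sigma G_\Sigma).$$
Finally, let $\hat T$ be $T(\hat\Sigma)$ truncated to $[\hat v/2,2\hat v]$. The *corrected REML interval* is
$$\hat\theta\pm\mathrm{cv}\sqrt{\hat T},\tag{1}$$
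where $\mathrm{cv}$ is the smallest critical value that makes it robust for $\mathcal M$.

**Remark 2.2.** The quadratic form in $T$ is a Conley-type kernel estimator applied to the GLS scores. The correction adds the gap between this estimator and its expectation under the fitted model. As with SCPC, coverage holds by construction. What needs proof is that the interval is short.

## 3 Finite-sample analysis of feasible GLS

This section makes no use of locations.

### 3.1 A lower bound for all methods

Use subscripts $1$ and $2$ for quantities computed from $\Sigma_1$ and $\Sigma_2$, and let $\preceq$ be the positive semidefinite order. Call $\Sigma_2=\Sigma_1+E$ a *neighbor* of $\Sigma_1$ if
$$-\tfrac12\Sigma_1\preceq E\preceq\tfrac12\Sigma_1\qquad\text{and}\qquad\operatorname{tr}[(P_1E)^2]\le\tfrac14 .$$
The second condition says that the residuals cannot reliably distinguish the two matrices. The damage from using $\Sigma_2$ when $\Sigma_1$ is true is
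$$D(\Sigma_1,\Sigma_2)=\Big(\frac{w_2'\Sigma_1w_2}{v_1}-1\Big)+\Big(\frac{v_2}{v_1}-1\Big)^2 .$$
The first term is the efficiency loss, and the second measures the error in the reported variance. Let $h$ be the supremum of $D$ over neighbors in $\mathcal V$. It is a modulus of continuity in the sense of Donoho and Liu (1991).

To compare methods that may undercover slightly, define the regret
$$\mathcal R(\mathrm{CS})=\sup_{\Sigma\in\mathcal V}\Big\{\mathcal E(\mathrm{CS},\Sigma)+\frac{\mathbb P_\Sigma(\theta\notin\mathrm{CS})-\alpha}{2z\phi(z)}\Big\}.$$
Undercoverage is charged at the rate at which the oracle can trade coverage for length.

**Theorem 1.** *For any class $\mathcal V$ of positive definite matrices and any equivariant confidence set, $\mathcal R(\mathrm{CS})\ge h/C$, where $C$ depends only on $\alpha$. In particular, $\mathcal P\ge h/C$.*

### 3.2 An upper bound for REML

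**Assumption 1.** $\mathcal V$ is a convex cone of positive definite matrices, and $\mathcal V\cup\{0\}$ is closed. The number $H\ge\max(1,\log n)$ has two properties.

(a) Every member of $\mathcal V$ has condition number at most $e^H$.

(b) There is a set of at most $e^H$ members such that every $\Sigma\in\mathcal V$ satisfies $e^{-1/n^4}\Sigma\preceq\Sigma'\preceq e^{1/n^4}\Sigma$ for a positive multiple $\Sigma'$ of one of them.

**Theorem 2.** *There is a constant $C$, depending only on $\alpha$, such that under Assumption 1, if $\gamma=CH^2\sqrt h\le1/C$, then*

*(i) the interval $\hat\theta\pm z\sqrt{\hat v}$ has coverage within $\gamma$ of $1-\alpha$ under every $\Sigma\in\mathcal V$, and regret at most $\gamma^2$;*

*(ii) the interval $\hat\theta\pm(z+\gamma)\sqrt{\hat v}$ is robust for $\mathcal V$, and has excess length at most $C\gamma$ under every $\Sigma\in\mathcal V$.*

**Remark 3.1.** By Theorems 1 and 2, if any equivariant method has regret $o(H^{-4})$, then the ordinary REML interval has asymptotically correct coverage and oracle length, uniformly over $\mathcal V$. Consistency of $\hat\Sigma$ is not required.

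**Remark 3.2.** The proof uses the independence of the GLS error and the residuals, as in Kackar and Harville (1984) and Rothenberg (1984), and a likelihood bound over a net, as in Le Cam (1973). The additional step is a symmetric comparison. Each plausible wrong matrix is compared with the midpoint between it and the truth, under the *wrong* distribution. That bound transfers to the true distribution on the event that the likelihood favors the wrong matrix.

## 4 Size control and efficiency under spatial correlation

From now on $\mathcal V=\mathcal M$. Unless stated otherwise, constants $C$ depend only on $(\alpha,d,\nu,\Lambda,p)$.

### 4.1 Arbitrary locations

Let a subscript $B$ denote restriction to the observations located in $B\subset\mathbb R^d$. With $x=x_\Sigma$, define *spatial leverage* by
$$\eta(\Sigma)=\max_B\frac{x_B'\Sigma_B^{-1}x_B}{x'\Sigma^{-1}x},\qquad\eta=\sup_{\Sigma\in\mathcal M}\eta(\Sigma)\le1,$$
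where $B$ ranges over balls of radius $1/c_0$. In the mean problem, the ratio is the Fisher information of the observations in $B$ divided by that of the whole sample. With $r_{\min}$ and $r_{\max}$ the smallest and largest distances between locations, let
$$\ell=\log\big(n+(c_0r_{\min})^{-1}+c_0r_{\max}\big).$$

**Lemma 3.** *The class $\mathcal M$ satisfies Assumption 1 with $H\le C\ell^{d+2}$. Moreover, $h\le C\eta\ell^{2d}$.*

Theorem 2 therefore yields excess length of order $\sqrt\eta$, up to logarithms. The correction in (1) removes the square root.

**Theorem 4.** *There is a constant $C$ such that, for any distinct locations and any $X$ with $\varepsilon=C\eta\ell^C\le1/C$, the critical value in (1) is at most $z+\varepsilon$. Under every $\Sigma\in\mathcal M$, the interval (1) then has coverage at least $1-\alpha$ and expected length at most*
$$(1+C\varepsilon)\,2z\sqrt{v_\Sigma}.$$

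For the mean there is a converse. Let $\bar\rho=\mathbf 1'\Sigma_0\mathbf 1/n^2$ be the average correlation in the benchmark model, including the diagonal.

**Theorem 5.** *In the mean problem, for any distinct locations,*
$$\mathcal P\ge\max(\bar\rho,\ \eta^{2d+4})/C .$$

**Remark 4.1.** Along any sequence of designs, oracle-efficient robust inference about the mean requires $\eta\to0$, and it is possible if $\eta\ell^C\to0$. As $c_0\to\infty$ at fixed locations, $\eta$ reduces to $\max_lw_l^2/w'w$ for the OLS weights $w$. This is the leverage measure familiar from Huber (1973).

**Remark 4.2.** A small $\bar\rho$ does not suffice. Take $M+1$ very distant towns, each with $M^2$ observations and a diameter much smaller than $1/c_0$. Then $\bar\rho\approx1/(M+1)$. Let the observations in the first $M$ towns be packed much more tightly than those in the last. For a suitable $c$, each of the first $M$ towns carries bounded information under $\Sigma(c)$, while the last consists of $M^2$ nearly independent observations. Thus $\eta\approx1$ for large $M$, and $\mathcal P$ is bounded away from zero.

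### 4.2 Implications for randomly sampled locations

**Corollary 6.** *Consider the mean problem with locations drawn i.i.d. from a bounded density $g$ with bounded support. Suppose $c_0=c_{0,n}$ satisfies $c_0^d\le n/\log n$ and $c_0/(\log n)^k\to\infty$ for every $k$. With probability tending to one over the locations, $\bar\rho$ is of exact order $c_0^{-d}$, $\eta\le C\bar\rho\log n$, and*
$$\bar\rho/C\le\mathcal P\le\bar\rho\,(\log n)^C .$$
*The interval (1) attains the upper bound. Here $C$ may also depend on $g$.*

**Remark 4.3.** In these designs the average pairwise correlation, which Müller and Watson (2022) use as a calibration device, determines the price of adapting to the entire class, up to logarithms.

## 5 Comparison with other methods

SCPC and the usual kernel and projection intervals are centered at the sample mean $\bar y$. The next result applies to all of them, whatever standard error and critical value they use.

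**Theorem 7.** *Let the locations be i.i.d. from a density $g$ that is continuous and positive on its compact support $\mathcal S$. Let $\Sigma=\Sigma(c_n)$ with $c_n\to\infty$ and $c_n^d/n\to0$, and put $\mathcal D=\operatorname{vol}(\mathcal S)\int g^2$. Conditional on the locations,*
$$\operatorname{Var}(\bar y)/v_\Sigma\ge\mathcal D-o_p(1).$$
*Any interval centered at $\bar y$ with coverage at least $1-\alpha$ under $\Sigma$ has expected length at least*
$$2z^{-1}(\phi(0)-\phi(z))\sqrt{\mathcal D}-o_p(1)$$
*times that of the oracle.*

**Remark 5.1.** The factor $\mathcal D$ equals one only for uniform $g$, and it is unbounded over densities. It is about 25 in the example of the introduction. Its source is the term $g^2$ in the limiting covariance matrix of Müller and Watson (2022), who show that this term invalidates conventional fixed-$b$ critical values. The same term makes the sample mean inefficient. Under the conditions of Corollary 6 and with $c_n\ge c_0$, the interval (1) recovers the entire loss, and it remains efficient for i.i.d. data.

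## 6 Extensions and limitations

### 6.1 Spatially correlated regressors

Theorem 4 covers any fixed regressors with small spatial leverage. For a random regressor, $h$ can be bounded directly.

**Theorem 8.** *Let $X=(x_*,Z)$, where $Z$ is nonrandom and $x_*\sim\mathcal N(0,\Sigma_0)$ is independent of $u$. Let $\theta$ be the coefficient on $x_*$, and condition on $x_*$. With probability at least $1-C/n$ over $x_*$,*
$$h\le C\eta_{\rm mean}\ell^{d+2},$$
*where $\eta_{\rm mean}$ is the spatial leverage of the mean problem at the same locations.*

**Remark 6.1.** In the designs of Corollary 6, the interval of Theorem 2(ii) is therefore robust and asymptotically as short as the oracle, with probability tending to one.

Consider $\Sigma=\Sigma_0$ and no controls. Then $1/v_\Sigma\sim\chi^2_n$, so the interval shrinks at rate $n^{-1/2}$. The OLS variance is $x_*'\Sigma_0x_*/(x_*'x_*)^2$. Here $x_*'x_*=O_p(n)$, and the numerator concentrates at $\operatorname{tr}(\Sigma_0^2)\ge n^2c_0^{-d}/C$ because $\|\Sigma_0\|\le Cnc_0^{-d}$. Valid intervals centered at OLS thus shrink no faster than $c_0^{-d/2}$.

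### 6.2 Limitations and computational issues

The results assume Gaussian errors and a covariance matrix in the stated class. Unlike SCPC, the interval (1) comes with no large-sample guarantee for general non-Gaussian, weakly correlated fields.

The necessary and sufficient conditions in Remark 4.1 differ by a logarithmic factor, and we do not know whether it can be removed. For general designs, the bounds in Theorems 4 and 5 also involve different powers of $\eta$.

The constants have not been evaluated, and we report no simulations. Computing (1) requires a global maximum of the restricted likelihood and a worst-case critical value. Theorem 2(i) shows that the second computation can be skipped when $hH^4$ is small, by using the ordinary REML interval.

## A Appendix

Write $\|a\|_\Sigma^2=a^*\Sigma a$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Constants may change from line to line. A prime on $\Sigma$ marks a second covariance matrix.

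### A.1 Preliminaries

If $X'a=e$, then $w_\Sigma=a-P_\Sigma\Sigma a$ and $a'\Sigma a=v_\Sigma+\|a-w_\Sigma\|_\Sigma^2$. For $\Sigma_2=\Sigma_1+E$ we have $P_2\Sigma_1w_1=0$, so
$$w_2-w_1=-P_2Ew_1,\qquad v_2=v_1+w_1'Ew_1-w_1'EP_2Ew_1 .$$

For neighbors, put $D^+=w_1'E\Sigma_1^{-1}Ew_1/v_1\le1/4$. Since $\Sigma_1\preceq2\Sigma_2$ and $P_2\preceq\Sigma_2^{-1}\preceq2\Sigma_1^{-1}$, the efficiency loss is at most $4D^+$, and $|v_2/v_1-1|\le\sqrt{D^+}+2D^+$. If also $E\succeq0$, then $E\preceq\Sigma_2/3$ and $EP_2E\preceq E/3$. Hence
$$D\le8D^+,\qquad\text{and}\qquad D\ge\Big(\frac{2w_1'Ew_1}{3v_1}\Big)^2\ \text{ if }E\succeq0.\tag{2}$$
The neighbors $\Sigma$ and $(1+1/(2\sqrt n))\Sigma$ show that $h\ge1/(4n)$ for any cone.

The matrix $\Sigma^{1/2}P_\Sigma\Sigma^{1/2}$ is a projection of rank $n-p$. So with $\tilde E=\Sigma^{-1/2}E\Sigma^{-1/2}$,
$$\|\tilde E\|_F^2\le\operatorname{tr}[(P_\Sigma E)^2]+2p\|\tilde E\|^2.\tag{3}$$

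For a standard normal vector $Y$, a symmetric $Q$ and $t\ge1$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P(|Y'QY-\operatorname{tr}Q|>Ct\|Q\|_F)\le2e^{-t},\qquad\mathbb P(Y'QY<\operatorname{tr}Q-2\sqrt t\|Q\|_F)\le e^{-t},\tag{4}$$
the second inequality for $Q\succeq0$.

Under $\Sigma$, $w_\Sigma'u$ is independent of $r$. Consider an interval with center $w_\Sigma'y+b\sqrt{v_\Sigma}$ and half-length $t\sqrt{v_\Sigma}$, where $b$ and $t$ are functions of $r$. Its length relative to the oracle is $t/z$. With $\Phi$ the normal distribution function, its coverage given $r$ is
$$\Phi(t-b)-\Phi(-t-b)=1-\alpha+2\phi(z)(t-z)+O\big(b^2+(t-z)^2\big).\tag{5}$$

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Take neighbors $\Sigma_1,\Sigma_2$, and let $\sigma_i=\sqrt{v_i}$. By equivariance, $\mathrm{CS}(y)=w_1'y+A(r)$ for a set $A(r)$. Under $\Sigma_i$ and given $r$, the variable $\theta-w_1'y$ is $\mathcal N(b_i,v_i)$, where $b_1=0$ and $b_2=(w_2-w_1)'y$ is a function of $r$. Let $\phi_i$ be this density, and let $I_i=[b_i-z\sigma_i,b_i+z\sigma_i]$.

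Since $I_i=\{\phi_i\ge\phi(z)/\sigma_i\}$, the expression in braces in the definition of $\mathcal R$, evaluated at $\Sigma_i$, equals
$$\frac{\mathbb E_i\,\Delta_i(r)}{2z\phi(z)},\qquad\Delta_i(r)=\int_{A(r)\triangle I_i}\big|\phi_i(t)-\phi(z)/\sigma_i\big|\,dt .$$

Let $\delta=\min\{1,(|b_2|+|\sigma_2-\sigma_1|)/\sigma_1\}$. The set $I_1\triangle I_2$ contains an open interval of length at least $\sigma_1\delta/C$ that contains none of the four endpoints. If $I_1$ and $I_2$ overlap, take the larger gap between corresponding endpoints. Otherwise take the interior of $I_1$. On the middle third of this interval both integrands are at least $\delta/(C\sigma_1)$, because $v_2/v_1\in[1/2,3/2]$. Each of its points lies in $A\triangle I_1$ or in $A\triangle I_2$. Therefore $\Delta_1+\Delta_2\ge\delta^2/C$.

Let $\lambda_j$ be the eigenvalues of $(N'\Sigma_1N)^{-1}N'\Sigma_2N$, and let $\kappa_j=(\lambda_j-1)/(\lambda_j+1)$. The affinity of the two residual distributions is
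$$\operatorname{Aff}(\Sigma_1,\Sigma_2)=\int\sqrt{\mathcal L_1\mathcal L_2}\,dr=\prod_j(1-\kappa_j^2)^{1/4}=\prod_j\cosh(\tfrac12\log\lambda_j)^{-1/2}.\tag{6}$$
For neighbors, $\sum\kappa_j^2\le\sum(\lambda_j-1)^2\le1/4$. By the Cauchy–Schwarz inequality, $\int\min(\mathcal L_1,\mathcal L_2)\ge\operatorname{Aff}^2/2>0.4$.

The event $|b_2|<\|w_2-w_1\|_{\Sigma_1}/4$ has probability at most $0.2$ under $\Sigma_1$. Outside it, $\delta^2\ge D/C$, since $D\le2$. Integrating $\Delta_1+\Delta_2$ against $\min(\mathcal L_1,\mathcal L_2)$ gives $\mathcal R\ge D/C$. Now take the supremum over neighbors. For a robust set, $\mathcal R\le\sup_\Sigma\mathcal E$, which gives the last claim. ∎

The proof of Theorem 2 uses two lemmas, both under Assumption 1. Call $\Sigma,\Sigma'\in\mathcal V$ *close* if $\operatorname{Aff}(\Sigma,\Sigma')\ge e^{-20H}$. This relation is symmetric. A bar denotes quantities computed from the midpoint $\bar\Sigma=(\Sigma+\Sigma')/2$.

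**Lemma 9.** *If $\Sigma$ and $\Sigma'$ are close, then $\sum\kappa_j^2\le80H$. If also $hH^3\le1/C$, then*
$$|\bar v/v_\Sigma-1|\le CH^{3/2}\sqrt h,\qquad\|\bar w-w_\Sigma\|_\Sigma\le CH^{3/2}\sqrt{hv_\Sigma}.$$

*Proof.* The first claim follows from (6), as does $|\log\lambda_j|\le CH$. The bound on condition numbers then gives $\Sigma'\preceq e^{CH}\Sigma$.

Let $\Sigma^t=(1-t)\Sigma+t\Sigma'\in\mathcal V$. For $t_1=e^{-C'H}$ with $C'$ large, $\pm(\Sigma^{t_1}-\Sigma)\preceq\Sigma/(2\sqrt n)$. So $\Sigma^{t_1}$ is a neighbor of $\Sigma$.

Next let $\delta=1/(2\sqrt{80H})$, $t\le1/2$ and $t\le t'\le(1+\delta)t$. Then $E=\Sigma^{t'}-\Sigma^t$ satisfies $\pm E\preceq\delta t(\Sigma+\Sigma')\preceq\delta\Sigma^t$, and
$$\operatorname{tr}[(P_{\Sigma^t}E)^2]\le\sum_j\Big(\frac{\delta t(\lambda_j-1)}{1-t+t\lambda_j}\Big)^2\le\delta^2\sum_j\kappa_j^2\le\tfrac14 .$$
Thus $\Sigma$ is joined to $\bar\Sigma$ by a chain of at most $CH^{3/2}$ neighbors.

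Each step changes $v$ by a factor within $1\pm\sqrt h$. It changes $w$ by at most $\sqrt{hv_{\Sigma^t}}$ in the norm $\|\cdot\|_{\Sigma^t}$. Since $\Sigma\preceq2\Sigma^t$, adding up the steps proves the lemma. ∎

Let $\mathcal G$ consist of the matrices in Assumption 1(b), multiplied by $e^{j/n^4}$ for all integers $j$. Every $\Sigma\in\mathcal V$ has a rounding $\Sigma^\circ\in\mathcal G$ with $e^{-2/n^4}\Sigma\preceq\Sigma^\circ\preceq e^{2/n^4}\Sigma$. In obvious notation, the identities of Section A.1 give
$$|v^\circ/v-1|\le Cn^{-4},\quad\pm(P^\circ-P)\preceq Cn^{-4}P,\quad\|w^\circ-w\|_\Sigma+\|x^\circ-x\|_{\Sigma^{-1}}\le Cn^{-2}\sqrt v.\tag{7}$$
The REML estimator exists almost surely, because the members of $\mathcal V$ with unit trace form a compact set. Maximizing over scale shows that $y'P_{\hat\Sigma}y=n-p$. Hence $\mathcal L(\hat\Sigma^\circ)\ge\mathcal L(\hat\Sigma)/C_1$ for an absolute constant $C_1$.

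**Lemma 10.** *Let $U(\Sigma)$, $\Sigma\in\mathcal V$, be statistics whose pairwise differences are functions of $r$. Suppose that for some nonrandom function $b$ and all close pairs,*
$$\mathbb P_\Sigma\big(|U(\Sigma)-U(\bar\Sigma)|>b(\bar\Sigma)\big)\le2e^{-20H}.$$
*Then under any $\Sigma\in\mathcal V$, with probability at least $1-Ce^{-5H}$, $\hat\Sigma^\circ$ is close to $\Sigma$ and*
$$|U(\hat\Sigma^\circ)-U(\Sigma)|\le2b\big((\Sigma+\hat\Sigma^\circ)/2\big).$$

*Proof.* By (6) and the convexity of $\log\cosh$, $\operatorname{Aff}(\Sigma,e^t\Sigma')\le\cosh((t+t_0)/2)^{-1/2}$, where $t_0$ is the average of the $\log\lambda_j$. Therefore
$$\sum_{\Sigma'\in\mathcal G}\operatorname{Aff}(\Sigma,\Sigma')^{1/2}\le Cn^4e^H\le Ce^{5H}.\tag{8}$$

The event $\hat\Sigma^\circ=\Sigma'$ implies the event $S(\Sigma')=\{\mathcal L(\Sigma')\ge\mathcal L(\Sigma)/C_1\}$. By Markov's inequality, $S(\Sigma')$ has probability at most $\sqrt{C_1}\operatorname{Aff}(\Sigma,\Sigma')$. By (8), the members of $\mathcal G$ that are not close to $\Sigma$ contribute total probability at most $Ce^{-5H}$. Also by (8), at most $Ce^{15H}$ members are close.

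For each close member, the hypothesis applied with the roles reversed gives
$$\mathbb P_\Sigma\big(S(\Sigma'),\ |U(\Sigma')-U(\bar\Sigma)|>b(\bar\Sigma)\big)\le C_1\mathbb P_{\Sigma'}\big(|U(\Sigma')-U(\bar\Sigma)|>b(\bar\Sigma)\big)\le2C_1e^{-20H}.$$
The hypothesis itself bounds $|U(\Sigma)-U(\bar\Sigma)|$. A union bound completes the proof. ∎

**Proof of Theorem 2.** Let $\gamma_0=H^2\sqrt h$. By Lemma 9 and the normal tail bound, Lemma 10 applies to $U(\Sigma)=w_\Sigma'y$ with $b(\bar\Sigma)=C\gamma_0\sqrt{\bar v}$.

If $X'a=0$, then $|a'y|\le\|a\|_{\hat\Sigma}(y'P_{\hat\Sigma}y)^{1/2}$. By (7), rounding therefore changes $\hat\theta$ by at most $Cn^{-3/2}\sqrt{\hat v}$. So there is an event $\mathcal A$, determined by $r$ and of probability at least $1-Ce^{-5H}$, on which
$$|\hat\theta-w_\Sigma'y|\le C\gamma_0\sqrt{v_\Sigma},\qquad|\hat v/v_\Sigma-1|\le C\gamma_0.\tag{9}$$

From $y'P_{\hat\Sigma}y=n-p$ and the bound on condition numbers,
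$$\hat\Sigma\preceq e^{2H}\,\frac{y'P_\Sigma y}{n-p}\,\Sigma .$$
Hence $\mathbb E\hat v\le e^{2H}v_\Sigma$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\big[(1+\sqrt{\hat v/v_\Sigma})\,\mathbf 1_{\mathcal A^c}\big]\le C/n\le4Ch.\tag{10}$$

Apply (5) on $\mathcal A$ and (10) off it. With critical value $z$, both $b$ and $t-z$ are $O(\gamma_0)$, so coverage is $1-\alpha+O(\gamma_0)$. In the regret, the terms linear in $t-z$ cancel and leave $O(\gamma_0^2)$.

With critical value $z+\gamma$, coverage is $1-\alpha+2\phi(z)\gamma+O(\gamma_0+\gamma^2)$, and excess length is $O(\gamma)$. Both parts follow when the constant in the theorem is large enough. ∎

### A.3 Properties of the spatial class

Let $D_\xi=\operatorname{diag}(e^{i\xi's_l})$. For any matrix $M$ and $\xi\in\mathbb C^d$, write $M_\xi=D_{-\xi}MD_\xi$. This operation respects products and inverses. The use of complex $\xi$ is borrowed from Combes and Thomas (1973).

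We use two standard facts. An inequality between spectral densities implies the corresponding inequality between covariance matrices. Elementwise multiplication by a positive semidefinite matrix preserves $\preceq$. In particular, $\Sigma(c)/C\preceq\Sigma(c,A)\preceq C\Sigma(c)$.

**Lemma 11.** *Let $\Sigma\in\mathcal M$, $x=x_\Sigma$ and $v=v_\Sigma$.*

*(a) For complex $\xi$ with $\|\xi\|\le2\sqrt d\,\omega_0$,*
$$\|\Sigma^{-1/2}(\Sigma_\xi-\Sigma)\Sigma^{-1/2}\|\le\min(1/2,\ C\|\xi\|/c_0).$$
*For all real $\xi$, $\Sigma\preceq C(1+\|\xi\|^2/c_0^2)^\tau\,\Sigma_\xi$.*

*(b) $\Sigma\circ\Sigma_0\preceq C\Sigma$. Also, $\Sigma_0\preceq C\,R\circ\Sigma_0$ if $R$ is generated by a symmetric spectral probability measure whose mass on $\{\|\xi\|\le c_0\}$ is bounded below by a positive constant.*

*(c) $\Sigma_0\circ xx'\preceq C\eta(\Sigma)v\Sigma$ and $\operatorname{tr}[\Sigma^{-1}(\Sigma_0\circ xx')]\ge v/C$. In particular, $\eta\ge1/(Cn)$.*

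*(d) Let the weights $a$ sum to one and be supported on the $n_B$ observations in a ball of radius $1/c_0$. Then for $c\in[c_0,\infty]$,*
$$a'\Sigma(c,A)a\ge\big(n_B^{-1}+(c_0/c)^d\big)/C .$$

*Proof.* (a) The spectral density $f$ of $\Sigma(c,A)$ is proportional to $q^{-\tau}$, where $q(\omega)=c^2+\omega'(A'A)^{-1}\omega$. In the stated range,
$$|q(\omega+\xi)/q(\omega)-1|\le2\|\xi\|/c_0\le1/(4(\tau+1)).$$
So $|f(\omega+\xi)-f(\omega)|\le\delta f(\omega)$ with $\delta=\min(1/2,C\|\xi\|/c_0)$.

The $(l,k)$ element of $\Sigma(c,A)_\xi$ is $\int f(\omega+\xi)e^{i\omega'(s_l-s_k)}d\omega$. This holds for real $\xi$ by a change of variables, and then for complex $\xi$ by analytic continuation. The Cauchy–Schwarz inequality, applied in $\omega$ and in $F$, gives $|a^*(\Sigma_\xi-\Sigma)b|\le\delta\|a\|_\Sigma\|b\|_\Sigma$. The white noise component is unaffected by $\xi$.

The second claim follows from $q(\omega+\xi)\le2(1+\|\xi\|^2/c_0^2)q(\omega)$.

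(b) For the first claim it suffices to show $f_c*f_{c_0}\le Cf_c$ for $c\ge c_0$. If $\|\omega\|\le c$, the convolution is at most $f_c(0)\le2^\tau f_c(\omega)$. If $\|\omega\|>c$, it is at most
$$f_c(\omega/2)+f_{c_0}(\omega/2)\le Cc^{2\nu}\|\omega\|^{-2\tau}\le Cf_c(\omega).$$
The second claim holds because $f_{c_0}(\omega-\xi)\ge f_{c_0}(\omega)/C$ for $\|\xi\|\le c_0$.

(c) Fix a smooth $\chi\ge0$, supported in the unit ball, with $\int\chi^2=1$. Let $\chi_t$ be the vector with elements $c_0^{d/2}\chi(c_0(s_l-t))$, and let $R=\int\chi_t\chi_t'\,dt$. The spectral density of $R$ is at most $Cf_{c_0}$, so $R\circ\Sigma\preceq C\Sigma$ by (b).

On any ball $B$ of radius $1/c_0$, the definition of $\eta(\Sigma)$ gives $x_Bx_B'\preceq\eta(\Sigma)v\Sigma_B$. Multiply elementwise by $\chi_t\chi_t'$ and integrate over $t$ to get
$$R\circ xx'\preceq\eta(\Sigma)v\,R\circ\Sigma\preceq C\eta(\Sigma)v\Sigma .$$
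Now multiply elementwise by $\Sigma_0$ and use both parts of (b). The trace in the statement equals $\int f_{c_0}(\xi)\,x'\Sigma_\xi^{-1}x\,d\xi$, which is at least $v/C$ by (a).

(d) The case $c=\infty$ is immediate. Otherwise take a smooth, compactly supported $\chi$ whose integer translates sum to one. Let $\varphi(s)$ be the sum of those $\chi(cs-j)$ whose support contains one of the $n_B$ locations. There are $m\le C\min(n_B,(c/c_0)^d)$ such terms, and $\varphi=1$ at these locations. Fourier inversion and the Cauchy–Schwarz inequality give
$$1=\Big(\sum_la_l\varphi(s_l)\Big)^2\le C\,a'\Sigma(c)a\int|\hat\varphi|^2/f_c .$$
The integral is at most a constant times the squared Sobolev norm of order $\lceil\tau\rceil$ of $\varphi(\cdot/c)$. This is at most $Cm$, because the supports have bounded overlap. ∎

**Lemma 12.** *Let $\Sigma\in\mathcal M$, drop the subscript $\Sigma$, and write $\tilde M=\Sigma^{-1/2}M\Sigma^{-1/2}$. With $C_n=C\ell^{2d}$:*

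*(a) $\|\tilde G\|\le C_n\eta v$. For real vectors $a$ and $b$,*
$$\|\widetilde{K\circ xb'}\|_F\le C_n\sqrt{\eta v}\,\|b\|_{\Sigma^{-1}},\qquad\|\widetilde{K\circ ab'}\|_*\le C_n\|a\|_{\Sigma^{-1}}\|b\|_{\Sigma^{-1}}.$$

*(b) If $\Sigma'\in\mathcal M$, $\Sigma'\preceq2\Sigma$ and $E=\Sigma'-\Sigma$, then*
$$|\operatorname{tr}(PGPE)-w'Ew|\le C_n\eta v,\qquad w'E\Sigma^{-1}Ew\le C_n\eta v\big(1+\operatorname{tr}[(PE)^2]\big).$$

*Proof.* (a) Let $\mu$ be the uniform distribution on $[-\omega_0,\omega_0]^d$. The function $\psi$ is even, and $|\psi|\le(J+1)^{2d}\le C\ell^{2d}$. Thus
$$K\circ ab'=\int(D_\xi a)(D_\xi b)^*\,\psi(\xi)\,d\mu(\xi).$$
The density of $\mu$ is at most $Cf_{c_0}$. So Lemma 11(c) gives $\int(D_\xi x)(D_\xi x)^*d\mu\preceq C\eta v\Sigma$. Lemma 11(a) gives $\|D_\xi b\|^2_{\Sigma^{-1}}\le2\|b\|^2_{\Sigma^{-1}}$. The operator and nuclear norm bounds follow directly. For the Frobenius bound, view the integral as a product of two operators through $L^2(\mu)$, and use $\|M_1M_2\|_F\le\|M_1\|\|M_2\|_F$.

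(b) Let $M$ be $\Sigma^{-1}E\Sigma^{-1}$ or $\Sigma^{-1}E\Sigma^{-1}E\Sigma^{-1}$. Apply Lemma 11(a) to $\Sigma$ and $\Sigma'$. It shows that $\xi\mapsto x'M_\xi x$ is holomorphic and bounded by $Cv$ on the complex ball of radius $2\sqrt d\,\omega_0$. By Cauchy's estimates along complex lines, this function differs from its Taylor polynomial of degree $J$ by at most $Cv2^{-J}$ on the support of $\mu$.

By the orthogonality of Legendre polynomials, integrating that polynomial against $\pi$ returns its value at zero. The choice of $J$ then gives
$$|\operatorname{tr}(MG)-x'Mx|=\Big|\int x'M_\xi x\,d\pi-x'Mx\Big|\le Cv/n\le C\eta v .$$

For the first choice of $M$, $x'Mx=w'Ew$ and $\operatorname{tr}(MG)=\operatorname{tr}(\tilde G\tilde E)$. Replacing $\Sigma^{-1}$ by $P$ changes $\tilde G$ by a matrix of rank at most $2p$ and norm at most $2\|\tilde G\|$. Since $\|\tilde E\|\le1$, the first bound follows from (a).

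For the second choice, $x'Mx=w'E\Sigma^{-1}Ew$ and $\operatorname{tr}(MG)\le\|\tilde G\|\|\tilde E\|_F^2$. Now use (a) and (3). ∎

### A.4 Proofs for Section 4

**Proof of Lemma 3.** The bound on $h$ follows from (2) and Lemma 12(b). The set $\mathcal M\cup\{0\}$ is closed, because the matrices $\Sigma(c,A)$ have unit diagonal and form a compact set. It remains to bound $H$. Normalize $F$ to be a probability measure.

Let $c_1=\max(c_0,Cn/r_{\min})$. For $c\ge c_1$, the off-diagonal elements of $\Sigma(c)$ are at most $1/(2n)$, so $\Sigma(c)\succeq I/2$. For $c\le c_1$, $f_c\ge(c/c_1)^{2\nu}f_{c_1}$. Hence $e^{-C\ell}I\preceq\Sigma\preceq nI$. This gives Assumption 1(a). It also reduces Assumption 1(b) to approximating all elements within $e^{-C'\ell}$ for a large constant $C'$.

The function $k_\nu(t)$ is a probability mixture of the functions $e^{-at^2}$, $a>0$. Therefore the covariance function extends holomorphically, with modulus at most one, to the complex ball of radius $\|s\|/(4\Lambda)$ around any real $s\ne0$.

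Cover $\{r_{\min}\le\|s\|\le r_{\max}\}$ by $C\ell$ real balls with half these radii. On each, a Taylor polynomial of degree $C\ell$ has error at most $e^{-C'\ell}/8$. So the vectors of off-diagonal elements are bounded by one and lie within this distance of a fixed linear space of dimension $C\ell^{d+1}$. The volume bound for covering numbers yields a net of cardinality at most $\exp(C\ell^{d+2})$, which can be chosen inside $\mathcal M$. ∎

**Proof of Theorem 4.** In this proof, $\lesssim$ hides factors of the form $C\ell^C$. By Lemma 3, $H\lesssim1$ and $h\lesssim\eta$. Lemma 9 and (9) therefore apply once the constant in the theorem is large.

Take a close pair $\Sigma,\Sigma'$, and let $E=\Sigma-\bar\Sigma$. Unmarked quantities refer to $\Sigma$. By Lemma 9, $\bar v$ and $v$ are within a factor of two, and
$$\|\bar w-w\|_\Sigma^2\lesssim\eta v,\qquad\operatorname{tr}[(\bar PE)^2]=\sum\kappa_j^2\lesssim1 .$$
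We bound the mean and the variance of $T(\bar\Sigma)-T(\Sigma)$ under $\Sigma$.

*Mean.* We have $\mathbb ET(\Sigma)=v$ and $\mathbb ET(\bar\Sigma)=\bar v+\operatorname{tr}(\bar P\bar G\bar PE)$. Since $\Sigma\preceq2\bar\Sigma$, Lemma 12(b) applies at $\bar\Sigma$. Up to an error $\lesssim\eta v$, the second expectation equals
$$\bar v+\bar w'E\bar w=\bar w'\Sigma\bar w=v+\|\bar w-w\|_\Sigma^2 .$$
So the mean of the difference is $\lesssim\eta v$ in absolute value.

*Variance.* Choose $N$ with $N'\Sigma N=I$. Let $S=N'\bar\Sigma N\succeq I/2$ and $G_N=N'GN$. Up to sign, the matrix of the quadratic form in the standard normal vector $r$ is
$$(G_N-S^{-1}G_NS^{-1})+S^{-1}N'(G-\bar G)NS^{-1}.$$
The eigenvalues of $I-S^{-1}$ are the $\kappa_j$. So the first term has Frobenius norm at most $3\|G_N\|\|I-S^{-1}\|_F\lesssim\eta v$.

The second term has Frobenius norm at most $2\|\bar\Sigma^{-1/2}(G-\bar G)\bar\Sigma^{-1/2}\|_F$. Put $\delta=x-\bar x=\Sigma(w-\bar w)+E\bar w$. Lemmas 9 and 12(b) give $\|\delta\|^2_{\bar\Sigma^{-1}}\lesssim\eta v$. Since
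$$G-\bar G=K\circ(\bar x\delta'+\delta\bar x'+\delta\delta'),$$
Lemma 12(a) shows that this term is also $\lesssim\eta v$.

*Selection.* By (4) with $t=20H$, Lemma 10 applies to $U=T$ with $b(\bar\Sigma)\lesssim\eta\bar v$. For the rounding error, use (7), the nuclear norm bound in Lemma 12(a), and $y'P_{\hat\Sigma}y=n-p$. These give
$$|T(\hat\Sigma)-T(\hat\Sigma^\circ)|\lesssim n\cdot n^{-2}\hat v\lesssim\eta\hat v .$$

*Coverage and length.* Write $T(\Sigma)=v(1+\zeta)$. Then $\mathbb E\zeta=0$. By Lemma 12(a), $\zeta$ is a centered quadratic form with Frobenius norm $\lesssim\sqrt\eta$.

Combine these facts with (4) and (9). For some $\varepsilon_0=C\eta\ell^C$, there is an event $\mathcal A$, determined by $r$ and of probability at least $1-Ce^{-5H}$, on which (9) holds and
$$(\hat\theta-w'y)^2\le\varepsilon_0v,\qquad\zeta^2\le\varepsilon_0,\qquad|T(\hat\Sigma)/v-1-\zeta|\le\varepsilon_0 .$$
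On $\mathcal A$ the truncation does not bind, and $(\hat T/v)^{1/2}=1+\zeta/2+O(\varepsilon_0)$. Also $|\mathbb E\zeta\mathbf 1_{\mathcal A}|=|\mathbb E\zeta\mathbf 1_{\mathcal A^c}|\le C/n$. Since $\hat T\le2\hat v$, the argument for (10) controls $\mathcal A^c$.

By (5), the critical value $z+\varepsilon$ gives coverage
$$1-\alpha+2\phi(z)\varepsilon+O(\varepsilon_0+\varepsilon^2)$$
and excess length $\varepsilon/z+O(\varepsilon_0)$, uniformly over $\mathcal M$. If the constant in the theorem is large, this coverage is at least $1-\alpha$. Hence $\mathrm{cv}\le z+\varepsilon$, and the length bound follows. ∎

**Proof of Theorem 5.** By Theorem 1 it suffices to bound $h$ from below.

First take $\Sigma_1=I$ and $E=\Sigma_0/(2\|\Sigma_0\|_F)$, which define neighbors in $\mathcal M$. The elements of $\Sigma_0$ lie in $[0,1]$, so $\|\Sigma_0\|_F^2\le n^2\bar\rho$. By (2), $h\ge\bar\rho/9$.

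For the second bound we construct a smooth perturbation inside the class. Let $b_j=(-1)^j\binom dj(1+j)^{-\nu}$, and define
$$\Sigma_\sharp=\sum_{j=0}^db_j\Sigma(c_0\sqrt{1+j}),\qquad\Sigma_+=\sum_{j=0}^d|b_j|\Sigma(c_0\sqrt{1+j})\preceq C\Sigma_0 .$$
The spectral density $f_\sharp$ of $\Sigma_\sharp$ is a multiple of a $d$th finite difference of $t\mapsto(t+\|\omega\|^2)^{-\tau}$. By the mean value theorem, it is within constant factors of $c_0^{-d}(1+\|\omega\|^2/c_0^2)^{-\tau-d}$.

Choose $\Sigma\in\mathcal M$ with $\eta(\Sigma)\ge\eta/2$, and let $\Sigma_1=\Sigma+v_\Sigma\Sigma_+$. Since $x_\Sigma=v_\Sigma\mathbf 1$, Lemma 11(c) gives $\Sigma\preceq\Sigma_1\preceq C\Sigma$. So $v_\Sigma\le v_1\le Cv_\Sigma$ and $\eta(\Sigma_1)\ge\eta/C$. By Lemma 11(a),
$$\operatorname{tr}(\Sigma_1^{-1}\Sigma_\sharp)=\int f_\sharp(\xi)\,\mathbf 1'(\Sigma_1)_\xi^{-1}\mathbf 1\,d\xi\le C/v_1 .$$
Therefore, for a large constant $C_2$, the matrix $\Sigma_1+(v_1/C_2)\Sigma_\sharp$ lies in $\mathcal M$ and is a neighbor of $\Sigma_1$. By (2),
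$$h\ge(w_1'\Sigma_\sharp w_1)^2/C.\tag{11}$$

Let $\Psi(\xi,\xi_2)=v_1(D_\xi\mathbf 1)^*\Sigma_1^{-1}D_{\xi_2}\mathbf 1$, so that $w_1'\Sigma_\sharp w_1=\int f_\sharp(\xi)|\Psi(\xi,0)|^2d\xi$. Let $\xi_1,\xi_2$ be independent and uniform on the ball of radius $\delta c_0$, with $\delta$ small. Put $R=\mathbb E(D_{\xi_1}\mathbf 1)(D_{\xi_1}\mathbf 1)^*$, and let $\lambda$ be the largest eigenvalue of $\Sigma_1^{-1}R$. By Lemma 11(b),
$$\Sigma_0\preceq CR\circ\Sigma_0\preceq C\lambda\Sigma_1\circ\Sigma_0\preceq C\lambda\Sigma_1 .$$
Evaluate this at the GLS weights of the most informative ball, and use Lemma 11(d). This gives $\lambda v_1\ge\eta(\Sigma_1)/C$. Hence
$$\mathbb E|\Psi(\xi_1,\xi_2)|^2=v_1^2\operatorname{tr}[(\Sigma_1^{-1}R)^2]\ge\eta^2/C .$$

Now $\Psi(\xi_1,\xi_2)=v_1(D_{\xi_1-\xi_2}\mathbf 1)^*(\Sigma_1)_{\xi_2}^{-1}\mathbf 1$. By Lemma 11(a), it differs from $\Psi(\xi_1-\xi_2,0)$ by at most $C\delta$. Taking $\delta=\eta/C_3$ with $C_3$ large gives $\mathbb E|\Psi(\xi_1-\xi_2,0)|^2\ge\eta^2/C$.

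The density of $\xi_1-\xi_2$ is at most $C\delta^{-d}f_\sharp$. So $w_1'\Sigma_\sharp w_1\ge\eta^{d+2}/C$, and (11) completes the proof. ∎

**Proof of Corollary 6.** Apply Chernoff's bound to a grid of cubes with side $(\log n/n)^{1/d}$. With probability tending to one, every ball of radius $t$ contains at most $C(nt^d+\log n)$ locations. A union bound over pairs gives $r_{\min}\ge n^{-3/d}$ with probability tending to one. On these events $\ell\le C\log n$.

Since $k_\nu$ is decreasing and decays exponentially, the row sums of $\Sigma(c,A)$ are at most $C(nc^{-d}+\log n)$. Hence $\bar\rho\le Cc_0^{-d}$, and
$$v_\Sigma\le\mathbf 1'\Sigma\mathbf 1/n^2\le C\int(c^{-d}+n^{-1}\log n)\,dF .$$
A ball of radius $1/c_0$ contains at most $Cnc_0^{-d}$ locations. By Lemma 11(d), its GLS variance is at least $C^{-1}c_0^d\int(c^{-d}+n^{-1})\,dF$. Taking the ratio gives $\eta\le Cc_0^{-d}\log n$.

Finally, cover the support by $Cc_0^d$ cubes of side $1/c_0$. By the Cauchy–Schwarz inequality, at least $n^2c_0^{-d}/C$ ordered pairs share a cube. So $\bar\rho\ge c_0^{-d}/C$. Now apply Theorems 4 and 5. ∎

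### A.5 Proofs for Sections 5 and 6

**Proof of Theorem 7.** For a bounded function $a$ on $\mathcal S$,
$$\frac{c_n^d}{n^2}\sum_{l,k}a(s_l)a(s_k)k_\nu(c_n\|s_l-s_k\|)\ \xrightar⁠row{p}\ \int k_\nu(\|s\|)\,ds\int a^2g^2 .$$
Indeed, the diagonal terms are $O(c_n^d/n)$. The mean of the remaining terms converges by the $L^2$ convergence of approximate identities, and their variance is $O(1/n+c_n^d/n^2)$.

Apply this with $a=1$ and with $a=1/g$, noting that $n^{-1}\sum1/g(s_l)\to\operatorname{vol}(\mathcal S)$. The variance of $\bar y$, divided by that of the mean with weights proportional to $1/g(s_l)$, tends to $\mathcal D$ in probability. The latter variance is at least $v_\Sigma$.

If an interval centered at $\bar y$ covers $\theta$, its half-length is at least $|\bar y-\theta|$. Among events of probability at least $1-\alpha$, the expectation of $|\bar y-\theta|$ over the event is smallest for $\{|\bar y-\theta|\le z\operatorname{Var}(\bar y)^{1/2}\}$. There it equals $2(\phi(0)-\phi(z))\operatorname{Var}(\bar y)^{1/2}$. ∎

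**Proof of Theorem 8.** Write $\eta=\eta_{\rm mean}$. Since $h\le2$, we may assume that $\eta H$ is smaller than a suitable constant.

For a pair $\Sigma_1$ and $\Sigma_2=\Sigma_1+E$, let $\Pi$ be the projection orthogonal to the columns of $\Sigma_1^{-1/2}Z$. Let $Y=\Pi\Sigma_1^{-1/2}x_*$, with covariance matrix $\Omega$. Then $D^+=\|\tilde EY\|^2/\|Y\|^2$, where $\tilde E=\Sigma_1^{-1/2}E\Sigma_1^{-1/2}$.

Put $\iota=\mathbf 1'\Sigma_1^{-1}\mathbf 1$. Lemma 11(c) for the mean problem gives
$$\|\Omega\|\le C\eta\iota,\qquad\operatorname{tr}\Omega\ge\iota/C-Cp\eta\iota\ge\iota/(2C).$$
Suppose $\|\tilde E\|_F\le C$. By (4), except with probability $3e^{-20H}$, we have $\|\tilde EY\|^2\le CH\eta\iota$ and $\|Y\|^2\ge\operatorname{tr}\Omega/2$. Then $D^+\le CH\eta$.

By (3), all neighbors satisfy $\|\tilde E\|_F\le C$, whatever the value of $x_*$. After a common rescaling, every pair of neighbors rounds to one of at most $Ce^{6H}$ nonrandom pairs in $\mathcal G$ that satisfy a bound of the same form. By (7), rounding changes $\sqrt{D^+}$ by at most $Cn^{-2}$. A union bound, (2) and Lemma 3 complete the proof. ∎
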